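# What You Cannot Fake, You Can Transfer: A Random-Label Criterion for Domain Adaptation to New Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-domain similarity learned on some categories is often applied to others that have no target labels. We determine when this can work, without assuming that the categories are separable or that the model is correct. Suppose that $n$ randomly chosen target categories are labeled, and that a query from a new category must beat $m-1$ rivals drawn at random from $G$ source categories. Let $\Gamma$ be the largest expected advantage over chance that the model gains by fitting $n+1$ uniformly random labels. For every family of similarities, we prove that the minimax shortfall from its best member lies between $\Gamma-(n+1)^2/G$ and $2\sqrt{m\Gamma}$. The square root cannot be avoided. The learner needs only the optimal training accuracy on partly mislabeled data, and it can succeed where every rule that selects a member of the family fails. For noise-free tasks we also obtain exact worst-case rates: if the model realizes every matching only on sets of at most $D$ categories, the ranking error is $\Theta(n^{-1/(D+1)})$, with absolute constants. This rests on a tight Sauer–Shelah lemma for permutations. For noise-free shifts given by gradients of strictly convex functions, the ranking error is $O(\log n/n)$ in any dimension.

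## 1. Introduction

A recognition system may know a great many categories in one domain and only a few in another. The hope is that the few reveal how the domains differ, so that all the others can be recognized as well.

Kulis, Saenko and Darrell [18], extending [24], pursued this idea with an asymmetric similarity $x^TWy$ learned in kernel space. Their largest gains came on categories that were absent from training. Their theorem shows how to compute the transformation, but it does not say when the result carries over to new categories. Such transfer cannot be automatic, since a sufficiently flexible transformation explains any correspondence between the domains.

In this paper, we show that the ability to explain *random* correspondences is the only obstacle, provided that the labeled categories are a random subset and accuracy is measured against random rivals. Give the target images uniformly random labels and fit the model. If its training accuracy stays near chance on every list of images, then one can nearly match its best member on the new categories of every task. If it does not, and the source has many categories, then no learner can. The upper bound does not depend on the number of categories, and it requires no margin, norm or dimension.

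The criterion is much weaker than uniform convergence. It examines a single label distribution, which may be almost disjoint from the true one, and it limits overfitting in one direction only. Indeed, it holds for models in which the shift cannot be identified well enough to predict a single label exactly. Recognizing new categories can therefore be much easier than learning the transformation.

Section 2 discusses earlier work. Section 3 proves the criterion and then derives exact rates and a simple algorithm for noise-free tasks. Section 4 applies these results to extensions of the model of [18].

## 2. Related Work

Transformations between feature spaces are a standard approach to heterogeneous adaptation [24, 18, 9]. Guarantees for unseen classes and for contrastive retrieval [10, 19, 27] give sufficient conditions through uniform convergence. Holzman, Moran and Shlimovich [14] study uniform estimation in product spaces. Matched source–target pairs, however, can be very far from a product distribution.

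Multiclass learning is characterized by the DS dimension [3], and list learning by its list analogue [5]; see [20] for optimal rates. These notions ask for the exact label or for a list of bounded size. All of these dimensions are infinite for increasing maps of the line, which transfer well in our sense. Raman, Subedi and Tewari [22] characterize ranking over a fixed finite label set. We know of no published agnostic characterization of ranking against random rivals that is uniform in the number of labels.

Fitting random labels is a familiar diagnostic [28]. For two classes it amounts to Rademacher complexity, and it underlies the reductions from learning to refutation in [26, 17]. Daskalakis and Golowich [8] learn from oracles that return only a training loss or a consistency bit; their multiclass sample bounds involve the Natarajan dimension and the number of labels. Our first learner uses random playout [21] with invented examples, as in smoothed online learning [12, 11, 2]. Those works assume a bounded density relative to a reference distribution. Lemma 3.1 shows that ranking needs no such assumption on the labels.

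For noise-free tasks we use one-inclusion graphs and shifting [13, 23]. Cibulka [6] determined, up to exponential factors, the largest size of a reverse-free set of permutations. This is the case $k=2$ of our Theorem 3.5; we have not found the cases $k\ge3$ in the literature. Shattering by order patterns [7] is a different notion. Our proof uses hypergraph containers [1, 25], in the hard-core form due to Campos and Samotij [4].

## 3. Transferring a Domain Shift to New Categories

### 3.1. Background: The New-Category Protocol

Let $\mathcal A$ and $\mathcal B$ be arbitrary source and target spaces. A *gallery* is a list $x_1,\dots,x_G\in\mathcal A$ with one entry per category. An entry may be a feature vector or a whole set of source images. A *task* is a list of $N>n$ examples $(c,y)\in[G]\times\mathcal B$ with distinct categories $c$.

The learner sees the gallery and $n$ examples chosen uniformly without replacement. It then receives the image of a uniformly chosen remaining example, the *query*, and outputs a possibly random ranking of the gallery. Thus the query's category never has a target label.

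Fix $m\ge2$. We draw $m-1$ rivals independently and uniformly from $[G]$. The learner is correct if the true category comes first among the $m$ contestants, with ties broken uniformly. A category in position $j$ wins with probability
$$w_j=G\int_{(j-1)/G}^{j/G}(1-u)^{m-1}\,du .$$
Let $P$ be the convex hull of the permutations of $(w_1,\dots,w_G)$. Its points are the accuracy vectors of random rankings, and each has mean $1/m$.

### 3.2. Arbitrary Tasks

Fix a gallery and a nonempty family $\mathcal S$ of similarities $s:\mathcal A\times\mathcal B\to\mathbb R$. Let $a_s(c,y)$ be the accuracy on $(c,y)$ of ranking by $s(\cdot,y)$, so that $a_s(\cdot,y)\in P$. The minimax shortfall is
$$\mathcal E(n)=\inf_{\text{learners}}\ \sup_{\text{tasks}}\Big[\max_{s\in\mathcal S}\frac1N\sum_{(c,y)}a_s(c,y)-\mathbb E(\text{learner's accuracy})\Big].$$
Nothing is assumed about the task. We compare $\mathcal E$ with the *random-label advantage*
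$$\Gamma(t)=\sup_{y_1,\dots,y_t\in\mathcal B}\ \mathbb E\max_{s\in\mathcal S}\frac1t\sum_{i=1}^t a_s(c_i,y_i)-\frac1m ,$$
where the $c_i$ are independent and uniform on $[G]$. The maxima exist because only finitely many accuracy patterns occur.

#### 3.2.1 The Learner

The learner has an integer parameter $K\ge1$.

1. Put the $n$ revealed examples and the query in a uniformly random order.
2. Keep the examples before the query. Replace each later example by $K$ copies of its image, with independent uniform labels.
3. For each category $c$, add the query with label $c$ to this list. Let $v(c)$ be the best total accuracy that a member of $\mathcal S$ attains on the result.
4. Choose $r\in P$ minimizing $\max_c\,(v(c)-r(c))$. Output a random ranking with accuracy vector $r$.

Step 3 makes $G$ calls to an exact training routine and uses only the optimal values. Step 4 is a linear program over doubly stochastic matrices, followed by a Birkhoff decomposition.

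#### 3.2.2 Random-Label Analysis

Suppose that the query's label is uncertain within a set $A$. If $A$ is a small part of the gallery, ranking all of it first costs little. If $A$ is large, one of $K$ random labels probably lands in it and can stand in for the true label. The following lemma combines the two cases (all proofs are in Appendix A).

**Lemma 3.1.** *Let $b_s\in\mathbb R$ and $r_s\in P$ be indexed by a nonempty finite set. With $c_1,\dots,c_K$ independent and uniform, put*
$$v(c)=\max_s\,[b_s+r_s(c)],\qquad V=\mathbb E\max_s\Big[b_s+\sum_{k=1}^K\big(r_s(c_k)-\tfrac1m\big)\Big].$$
*Then some $r\in P$ satisfies $v(c)-r(c)\le V+m/(5K)$ for every $c$.*

Applying the lemma at each position in the random order gives our main result.

**Theorem 3.2.** *For every family $\mathcal S$ and every gallery of size $G>n$,*
$$\Gamma(n+1)-\frac{(n+1)^2}{G}\ \le\ \mathcal E(n)\ \le\ 2\sqrt{m\,\Gamma(n+1)} .\tag{1}$$
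*More precisely, on every task the shortfall of the learner above is at most*
$$K\,\Gamma(K(n+1))+\frac{m}{5K}.\tag{2}$$

Repeating every gallery entry equally often increases $G$ without changing $\Gamma$. Hence, for fixed $m$, **the shortfall tends to zero uniformly over galleries if and only if the random-label advantage does.**

The gap in (1) cannot be closed by a bound that holds gallery by gallery.

**Proposition 3.3.** *Let $\mathcal B$ be infinite and the gallery entries distinct. For the family of all similarities, $\mathcal E(n)\le\Gamma(n+1)$. On the other hand, fix a rational $0<\alpha\le1/m$. Whenever $\alpha G$ is an integer, there is a family with*
$$\Gamma(t)\le(m-1)\alpha^2/2\ \text{ for all }t,\qquad \mathcal E(n)\ge(m-1)\alpha/4-o(1),$$
*where $o(1)\to0$ as $G\to\infty$ with $n$ fixed.*

### 3.3. Noise-Free Tasks

We next ask how fast the error falls when the model explains the task exactly. A *matching* is a finite subset of $\mathcal A\times\mathcal B$ with no repeated source or target. A *shift model* $\mathcal F$ is a family of matchings that is closed under taking subsets and contains a nonempty matching. The matchings that satisfy a method's training constraints form a typical example.

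A task is *explained* by $\mathcal F$ if its gallery entries are distinct and its pairs $(x_c,y)$ form a member of $\mathcal F$. The *ranking error* is the expected fraction of the gallery placed ahead of the true category. Let $R(n)$ be its minimax value over all galleries and explained tasks. Ranking error $R$ implies $m$-way error at most $(m-1)(R+1/(2G))$.

#### 3.3.1 Exact Rates

A $t\times t$ *grid* consists of $t$ sources and $t$ targets. Let $M(t)$ be the largest number of perfect matchings of one such grid that belong to $\mathcal F$, and put
$$\phi(t)=\big(M(t)/t!\big)^{1/t}.$$
The *matching dimension* $D$ is the supremum of the $k$ with $M(k)=k!$. Our first result says that counting matchings determines the polynomial learning rates of every model.

**Lemma 3.4.** *For every shift model,*
$$R(n)\le\frac2{n+1}\sum_{t=1}^{n+1}\phi(t),\qquad M(N)\le\prod_{t=0}^{N-1}e\,\big(1+NR(t)\big).\tag{3}$$
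*In particular, for $0<\alpha<1$, we have $R(n)=O(n^{-\alpha})$ if and only if $\phi(n)=O(n^{-\alpha})$.*

It remains to count. Omitting just one matching from each $k\times k$ grid costs a fixed power of $n!$.

**Theorem 3.5.** *Let $k\ge2$. If $M(k)<k!$, then for all $n\ge1$,*
$$M(n)\le 2^{18n}\,n!\,n^{-n/k}.$$
*Some shift model with $M(k)<k!$ has $M(n)\ge e^{-n}\,n!\,n^{-n/k}$ for all $n\ge1$.*

**Theorem 3.6.** *If the matching dimension is infinite, then $R(n)=1/2$ for every $n$. There are absolute constants $c,C>0$ such that, for all $n,D\ge1$,*
$$c\,n^{-1/(D+1)}\ \le\ \sup_{\mathcal F}R(n)\ \le\ C\,n^{-1/(D+1)},$$
*where the supremum is over models of matching dimension at most $D$.*

Theorem 3.2 extends the qualitative conclusion to tasks that are only partly explained. Let $\mathcal S_{\mathcal F}$ consist of the indicator functions of the members of $\mathcal F$.

**Corollary 3.7.** *Fix $m$ and a model of finite matching dimension. For $\mathcal S_{\mathcal F}$, we have $\Gamma(t)\to0$ uniformly over galleries. Suppose that a task has distinct sources and targets, and that a fraction $1-\eta$ of its pairs form a member of $\mathcal F$. Then a learner that does not know $\eta$ has accuracy at least $1-(1-1/m)\eta-o(1)$ as $n\to\infty$, uniformly over such tasks.*

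This also shows why our learner does not simply select a similarity. Take the increasing matchings of the line, for which $D=1$. Let the gallery be $1,\dots,qN$ and the targets be $1,\dots,N$. Give target $i$ an independent uniform label in the $i$th block of $q$ entries. Some member of $\mathcal S_{\mathcal F}$ ranks every true category first. Yet any member chosen by a learner, even after seeing the query, promotes at most one entry, and has expected accuracy at most $1/m+1/q$. For large $q$, selection stays near chance at every sample size, although $\Gamma(t)\to0$.

#### 3.3.2 Learning from a Feasibility Test

The learner behind Lemma 3.4 examines exponentially many labelings. At a polynomial cost in examples, we can replace it by one that only tests membership in $\mathcal F$.

Take $t$ disjoint random batches $S_1,\dots,S_t$, each of $b$ revealed pairs. From $L$ further examples, form *fake pairs* $z_1,\dots,z_L$ by replacing each source with an independent uniform gallery entry. Maintain a set $I$ of accepted indices, initially empty. Say that a pair $z$ *passes* if
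$$\{z\}\cup\{z_i:i\in I\}\cup S_1\cup\dots\cup S_{t-|I|-1}\in\mathcal F .\tag{4}$$

Process the fakes in order and accept each one that passes. Each acceptance thus trades a batch of true pairs for one fake. Stop after a uniformly random number of steps in $\{0,\dots,L-1\}$. For a query $y$, rank first the sources $x$ for which $(x,y)$ passes. If $|I|$ ever reaches $t$, abort and rank arbitrarily.

**Theorem 3.8.** *Let $0<\varepsilon<1$, $t\ge1/\varepsilon$ and $\phi(t)\le\varepsilon/15$. Set $L=\lceil t/\varepsilon\rceil$ and $b=\lceil(t/\varepsilon)\ln(15/\varepsilon)\rceil$. If $n\ge(t+1)b+L$, this learner has ranking error at most $5\varepsilon$ on every explained task. It makes at most $L+G$ membership tests.*

## 4. Application to Asymmetric Transforms

The constraints of [18] require $x_i^TWy_j$ to be large within a category and small across categories. We enlarge their hard-constraint form by giving every point its own unrestricted offset. A matching $\{(x_i,y_i)\}$ is allowed if some admissible $W$ and real numbers $\alpha_i,\beta_j$ satisfy
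$$x_i^TWy_i+\alpha_i+\beta_i\ge1,\qquad x_i^TWy_j+\alpha_i+\beta_j\le0\quad(i\ne j).\tag{5}$$
Every new category now brings two new parameters. Transfer nevertheless remains possible.

**Theorem 4.1.** *For tasks explained by (5) and $n\ge2$, the following bounds hold with absolute constants.*

| Admissible $W$ | Bound on $M(t)$ | Ranking error $R(n)$ |
|---|---|---|
| (a) Nonnegative multiples of a fixed operator | $1$ | $O(\log n/n)$ |
| (b) All $d_A\times d_B$ matrices, with $d=d_Ad_B$ | $(200d\ln(ed))^t$ | $O(d\log(ed)\log n/n)$ |
| (c) Frobenius norm at most $B$, with $B\ge1$ and features in Hilbert unit balls | $(2t^2+1)^{4B^2}$ | $O((B^2\log(2B)+\log n)/n)$ |

Membership is a linear program in cases (a) and (b). In case (c), projecting onto the spans of the data gives $W=X\tilde LY^T$, as in [18]. One then minimizes $\operatorname{tr}(\tilde L^TK_A\tilde LK_B)$ subject to linear constraints on $K_A\tilde LK_B$ and the offsets, where $K_A=X^TX$ and $K_B=Y^TY$. Theorem 3.8 therefore reaches error $\varepsilon$ using convex programs whose number and size are polynomial in $G$, $1/\varepsilon$, and $d$ or $B$.

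The offsets cover a large class of nonlinear shifts. Suppose that $x_i=\nabla\psi(Ay_i)$, where $\psi$ is differentiable and strictly convex and the $x_i$ are distinct. Then
$$x_i^TAy_j-\psi(Ay_j)+\big[\psi(Ay_i)-x_i^TAy_i\big]$$
is zero for $i=j$ and negative otherwise. Scaling and adding $1$ gives (5). Case (b) thus covers an unknown linear map followed by an unknown convex gradient.

When $A$ is the identity, case (a) applies. These are optimal transport maps, whose estimation rates deteriorate with the dimension even under smoothness assumptions [16]. New categories can nonetheless be ranked with error $O(\log n/n)$, whatever the dimension and the placement of the points.

## 5. Conclusion

We showed that a family of cross-domain similarities can be matched on the new categories of arbitrary tasks exactly when it cannot fit random labels. For noise-free tasks, we found the worst-case rate at every matching dimension.

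Our guarantees hold in expectation over a random split of the categories and against random rivals. They do not promise the top position in an arbitrarily large gallery, and we have not tested the algorithms experimentally. The exact training problem in Section 3.2.1 may be computationally hard. It remains open whether feasibility tests alone can attain the rates of Lemma 3.4 in polynomial time.

## A. Appendix: Proofs

**Proof of Lemma 3.1:** For a nonempty $A\subseteq[G]$, write $\alpha=|A|/G$ and let $\mathbb E_A$ denote averaging over $A$. Ranking $A$ first gives
$$\max_{r\in P}\mathbb E_Ar=h(\alpha):=\frac1\alpha\int_0^\alpha(1-u)^{m-1}du\ \ge\ 1-\frac{(m-1)\alpha}2 .$$
By the minimax theorem,
$$\min_{r\in P}\max_c\,(v(c)-r(c))=\max_Q\Big[\mathbb E_Qv-\max_{r\in P}\mathbb E_Qr\Big],$$
where $Q$ ranges over distributions on $[G]$. Every $Q$ is a mixture of uniform distributions on nested sets, and one ranking is optimal for all these sets at once. So it suffices to prove $\mathbb E_Av-h(\alpha)\le V+m/(5K)$ for each $A$.

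Let $c$ be the first $c_k$ that lies in $A$. If there is none, draw $c$ independently and uniformly from $A$. Then $c$ is uniform on $A$ and independent of the set $J=\{k:c_k\in A\}$. Put $p=\Pr(J\neq\emptyset)=1-(1-\alpha)^K$. Conditioning first on $J$ shows that, for every $r\in P$,
$$\mathbb E\Big[\sum_k\big(r(c_k)-\tfrac1m\big)\,\Big|\,c\Big]=p\,\big(r(c)-\mathbb E_Ar\big).$$
In the maximum defining $V$, substitute an index $s(c)$ that attains $v(c)$. Since $r_{s(c)}(c)\le1$,
$$V\ge\mathbb E\big[b_{s(c)}+p\,(r_{s(c)}(c)-h(\alpha))\big]\ge\mathbb E_Av-h(\alpha)-(1-p)(1-h(\alpha)).$$
The last product is at most $e^{-\alpha K}m\alpha/2\le m/(2eK)\le m/(5K)$. ∎

**Proof of Theorem 3.2:** Let $T=n+1$, and fix an ordered list $(c_i,y_i)_{i\le T}$ of examples. With independent uniform labels $c_{ik}$, define
$$\Phi_t=\mathbb E\max_s\Big[\sum_{i\le t}a_s(c_i,y_i)+\sum_{i>t}\sum_{k\le K}\big(a_s(c_{ik},y_i)-\tfrac1m\big)\Big].$$
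Then $\Phi_0\le KT\,\Gamma(KT)$ and $\Phi_T=\max_s\sum_i a_s(c_i,y_i)$.

Let $r^{(t)}$ be the vector chosen when the query is in position $t$. Condition on the random labels after that position. Apply Lemma 3.1 with $r_s=a_s(\cdot,y_t)$, and with $b_s$ the sum of all terms above for which $i\ne t$. The function $v$ in the lemma differs from the learner's by a constant, so they have the same minimizers. Evaluating at $c_t$ and taking expectations gives
$$\Phi_t-\Phi_{t-1}\le\mathbb E\,r^{(t)}(c_t)+m/(5K).$$
Sum over $t$ and divide by $T$. In the protocol, the list is a uniform ordered sample, and the query's position is uniform and independent of it. So the average of $\mathbb E\,r^{(t)}(c_t)$ over positions and lists is the learner's accuracy. Also $\mathbb E\Phi_T/T$ is at least the task accuracy of any fixed $s$. This proves (2).

Splitting a list into $K$ parts shows that $\Gamma(KT)\le\Gamma(T)=:\gamma$. If $\gamma>0$, take $K=\lceil\sqrt{m/(5\gamma)}\rceil$. Then (2) is at most $2\sqrt{m\gamma/5}+\gamma\le2\sqrt{m\gamma}$. If $\gamma=0$, let $K\to\infty$.

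For the lower bound, take $T$ images attaining $\Gamma(T)$ and label them independently and uniformly. Extend any learner arbitrarily to repeated labels. The query's label is independent of its input, so its accuracy is $1/m$ and its mean shortfall is $\Gamma(T)$. Labels repeat with probability at most $T^2/(2G)$, and shortfalls lie in $[-1,1]$. Conditioning on distinct labels therefore lowers the mean by at most $T^2/G$. ∎

**Proof of Proposition 3.3:** For the family of all similarities, $\Gamma(t)=w_1-1/m$. A uniformly random ranking has at most this shortfall.

For the second claim, fix $A$ of size $\alpha G$. Take all similarities that, for every $y$, rank $A$ first and tie the other categories. Only labels in $A$ can gain over the similarity that also ties $A$. Hence $\Gamma(t)\le\alpha(1-h(\alpha))\le(m-1)\alpha^2/2$.

Now give $n+1$ distinct images uniformly random distinct labels from $A$. The best similarity has accuracy $w_1\to1$, whereas a learner has at most $h(\alpha-n/G)\to h(\alpha)$. For $u\le1/m$ we have $1-(1-u)^{m-1}\ge(m-1)u/2$. Thus $1-h(\alpha)\ge(m-1)\alpha/4$. ∎

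**Proof of Lemma 3.4:** Fix the gallery and the unordered set of $T=n+1$ targets that the learner receives. Let $H\subseteq[G]^T$ be the set of their labelings that form members of $\mathcal F$. Its projection on any $t$ coordinates has size at most
$$\binom GtM(t)\le(G\phi(t))^t.\tag{6}$$
Join two labelings if they differ in exactly one coordinate. We claim that every $U\subseteq H$ spans at most $|U|\,G\sum_{t\le T}\phi(t)$ edges.

To *shift* in direction $i$, replace the intersection of $U$ with each line in that direction by an initial segment of the same size. This preserves the number of vertices and of edges in direction $i$. The number of edges between two adjacent parallel lines becomes the smaller of their sizes, so it cannot decrease. Projections that omit $i$ are unchanged. In a projection that includes $i$, each fiber is a union of subsets of $[G]$, and shifting makes these subsets nested. So no projection grows.

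Shift until the set is downward closed; this terminates because the sum of all coordinates decreases. The resulting set has $\sum_u\sum_i(u_i-1)$ edges. If the $t$th largest coordinate of one of its points is $a$, then some projection on $t$ coordinates contains $a^t$ points. By (6), $a\le G\phi(t)$. The claim follows.

By repeatedly removing a vertex of least degree and placing it last, order $H$ so that each vertex has at most $2G\sum_t\phi(t)$ earlier neighbors. Rank the query's candidate labels by the positions of the corresponding completions in $H$, with infeasible labels last. Each label ahead of the truth is an earlier neighbor in the query's direction. That direction is uniform among the $T$ coordinates, which gives the first bound in (3).

For the second, choose a task uniformly from $M(N)$ perfect matchings of one grid, with $G=N$. Reveal its labels in a random order. Run a near-optimal learner on the first $t$ examples, with the next image as query. Given the order, the past and the learner's coins, the next label is determined by its rank. This rank has mean at most $1+NR(t)$, up to an arbitrarily small error. A positive integer variable of mean $\mu$ has entropy at most $\ln(e\mu)$. The chain rule now gives the bound.

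Finally, if $\phi(t)=O(t^{-\alpha})$, summing gives $R(n)=O(n^{-\alpha})$. Conversely, if $R(t)=O(t^{-\alpha})$, then $1+NR(t)\le CN(t+1)^{-\alpha}$ for $t<N$. Hence $M(N)\le(eCN)^N(N!)^{-\alpha}$, and $\phi(N)=O(N^{-\alpha})$. ∎

The upper bound in Theorem 3.5 needs two lemmas. In both, $M(k)<k!$ and $\Omega$ is the set of cells of an $n\times n$ grid. We take $0<\varepsilon\le1$ and $L=2(2/\varepsilon)^k$. A *$p$-random* subset includes each element independently with probability $p$.

**Lemma A.1.** *Suppose that $n\ge4k^2L$, that $C\subseteq\Omega$ has $|C|\ge\varepsilon n^2$, and that $p|C|\ge2k^3L$. Let $V$ be a $p$-random subset of $C$. Then any random $I\subseteq V$ with $I\in\mathcal F$ satisfies $\mathbb E|V\setminus I|\ge p|C|/(22k^3)$.*

*Proof.* Delete the columns that have fewer than $d_0=\varepsilon n/2$ cells of $C$. This leaves $g\ge|C|/2\ge nd_0$ cells, which we regard as the edges of a bipartite graph. We sample a complete subgrid as in the entropy proof of Sidorenko's inequality for complete bipartite graphs.

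Choose a column $b_1$ with probability $\deg(b_1)/g$, and then independent uniform neighbors $a_1,\dots,a_k$ of it. Let $q$ be the law of $a=(a_1,\dots,a_k)$. Given $a$, draw $b_2,\dots,b_k$ independently from the conditional law of $b_1$. All cells $(a_i,b_j)$ lie in $C$, and the joint law is invariant under separate permutations of the $a_i$ and the $b_j$.

Call $a$ *good* if $q(a)\ge n^{-k}/2$. This has probability at least $1/2$. For good $a$ and any remaining column $y$,
$$\Pr(b_j=y\mid a)\le2n^k\deg(y)^{1-k}/g\le Ld_0/g\le L/n .$$
Prescribed values of $b_1,a_1,\dots,a_j$ have probability at most $1/(gd_0^{j-1})$. Therefore
$$\Pr\big(a\text{ is good and }(a_i,b_i)_{i\le j}\text{ take prescribed values}\big)\le L^{j-1}/g^j .$$

Two given $a_i$ coincide with probability at most $1/d_0\le L/n$. The same bound holds for two given $b_j$ when $a$ is good. So, with probability at least $1/2-k^2L/n\ge1/4$, the tuple $a$ is good and we obtain a $k\times k$ grid. Condition on this event, and choose a perfect matching $E\notin\mathcal F$ of that grid. Let $\nu$ be the law of $E$. By symmetry, every set $J$ of $j\ge1$ cells satisfies
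$$\nu(E\supseteq J)\le4k^{2j}L^{j-1}/g^j .$$

For a cell $z$, put $\ell(z)=p^{-k}\sum_{E:\,z\in E\subseteq V}\nu(E)$. Since $pg\ge k^3L$,
$$\begin{aligned}
\mathbb E\sum_z\ell(z)^2&=\sum_{E,E'}\nu(E)\nu(E')\,|E\cap E'|\,p^{-|E\cap E'|}\\
&\le\sum_{j=1}^kj\binom kj\frac{4k^{2j}L^{j-1}}{(pg)^j}
=\frac{4k^3}{pg}\Big(1+\frac{k^2L}{pg}\Big)^{k-1}\le\frac{4ek^3}{pg}.
\end{aligned}$$
Every $E\subseteq V$ in the support of $\nu$ meets $V\setminus I$. Consequently
$$1=\mathbb E\sum_{E\subseteq V}\nu(E)p^{-k}\le\mathbb E\sum_{z\in V\setminus I}\ell(z).$$
By Cauchy–Schwarz, $\mathbb E|V\setminus I|\ge pg/(4ek^3)\ge p|C|/(22k^3)$. ∎

**Lemma A.2.** *Let $s=(256/\varepsilon)^k\le n$, and let $U\subseteq\Omega$ have $|U|\le2\varepsilon n^2$. There is a map $S\mapsto C(S)\subseteq U$, with $|C(S)|\le\varepsilon n^2$, such that every $f\in\mathcal F$ contained in $U$ has a subset $S$ with $|S|\le s$ and $f\setminus S\subseteq C(S)$.*

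*Proof.* Put $p=2k^3L/(\varepsilon n^2)$ and $\delta=1/(24k^3)$. Since $192k^6\le128^k$, we have $96k^6L\le s\le n$. In particular, $p\le1$ and $n\ge4k^2L$. For $S\subseteq U$, define
$$Z(S)=\sum_{I\subseteq U\setminus S:\ S\cup I\in\mathcal F}p^{|I|}.$$
For $S\in\mathcal F$, let
$$C(S)=\{z\in U\setminus S:\ Z(S\cup\{z\})\ge(1-\delta)Z(S)\}.$$
Start from $S=\emptyset$, and add cells of $f\setminus(S\cup C(S))$ one at a time while any exist. Each addition multiplies $Z$ by less than $1-\delta$. Throughout, $1\le Z(S)\le(1+p)^{|U|}\le e^{4k^3L}$. So there are at most $4k^3L/\delta\le s$ additions.

To bound $C=C(S)$, draw $I$ with probability proportional to its term in $Z(S)$. For $z\in C$,
$$\Pr(z\in I)=p\,Z(S\cup\{z\})/Z(S)\ge(1-\delta)p .$$
Because $\mathcal F$ is closed under subsets, each cell has conditional inclusion probability at most $p$, given the status of any other cells. Revealing cells one at a time thus couples $I$ inside a $p$-random set $V$. Then $\mathbb E|(V\setminus I)\cap C|\le\delta p|C|$. If $|C|\ge\varepsilon n^2$, this contradicts Lemma A.1. ∎

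**Proof of Theorem 3.5:** The upper bound is trivial for $n<2^{9k}$. Otherwise put $s_j=2^{(8+j)k}$, and let $J\ge1$ be the largest integer with $s_J\le n$.

Starting from $U_0=\Omega$, apply Lemma A.2 successively with $\varepsilon=2^{-j}$ for $j=1,\dots,J$. Every perfect matching in $\mathcal F$ splits into sets $S_j\subseteq U_{j-1}$, with $|S_j|\le s_j$, and a remainder inside $U_J$. Here $U_j$ is determined by $S_1,\dots,S_j$, and $|U_j|\le2^{-j}n^2$.

Give each cell weight $\lambda=2^J/n$, and each set the product of its cells' weights. The possible remainders have total weight at most $(1+\lambda)^{|U_J|}\le e^n$. For stage $j$, write $i=J-j$ and $\theta=2^{-2i-1}$. Since $s_j\le4^{-i}n$, the possible $S_j$ have total weight at most
$$\theta^{-s_j}(1+\theta\lambda)^{|U_{j-1}|}\le\exp\big(n\,[(2i+1)4^{-i}\ln2+2^{-i}]\big).$$
Summing these exponents over $i\ge0$ and including the remainder gives
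$$M(n)\lambda^n\le\exp\big(n\,[3+\tfrac{20}9\ln2]\big)\le e^{5n}.$$
The maximality of $J$ gives $2^{-J}<512\,n^{-1/k}$. Since $n^n\le e^nn!$ and $512e^6<2^{18}$, the upper bound follows.

For the lower bound, let $n\ge2$, and let $H$ be an $\varepsilon$-random subset of $\Omega$ with $\varepsilon=n^{-1/k}$. Allow a matching if it lies in $H$ and no $k$ of its pairs span a grid contained in $H$. A $k\times k$ grid with all its perfect matchings allowed would lie in $H$, and then none would be allowed. So $M(k)<k!$.

Condition on a given perfect matching lying in $H$. Each $k$-subset of it fails to span a grid in $H$ with probability $1-n^{-(k-1)}$. These are decreasing events on independent cells, so by Harris's inequality the probability that all occur is at least the product of their probabilities:
$$(1-n^{-(k-1)})^{\binom nk}\ge e^{-2n/k!}\ge e^{-n}.$$
Some $H$ therefore allows at least $n!\,\varepsilon^ne^{-n}$ perfect matchings. Take the union of these models over all $n$, on disjoint sets of sources and targets. ∎

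**Proof of Theorem 3.6:** If $D=\infty$, take a uniform perfect matching of an $N\times N$ grid on which all are allowed. The query's label is uniform on $N-n$ categories, so every learner has error at least $(N-n-1)/(2N)$. Let $N\to\infty$. A uniformly random ranking gives the matching upper bound.

Now let $k=D+1$. Lemma 3.4 and Theorem 3.5 give $R(t)\le2^{20}(t+1)^{-1/k}$.

For the lower bound, use the model constructed in Theorem 3.5. A learner can ignore examples, so $R$ is nonincreasing. Apply the second bound of (3) with $N=2n$. Use the upper bound just proved for $t<n$, and monotonicity for $t\ge n$. With $C_0=2^{20}+1$, this gives
$$\big(N^{1-1/k}/e^2\big)^{N}\le M(N)\le e^N(C_0N)^n(n!)^{-1/k}\big(1+NR(n)\big)^n .$$
Taking $n$th roots yields $1+2nR(n)\ge c_0n^{1-1/k}$ for an absolute $c_0>0$. As $k\ge2$, it follows that $R(n)\ge(c_0/4)n^{-1/k}$ for all $n$ at least an absolute constant $n_0$. For $n<n_0$, use $R(n)\ge R(n_0)\ge c_0/(4\sqrt{n_0})$. ∎

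**Proof of Corollary 3.7:** Let $\mu$ be the law of a uniform gallery entry, and label $t$ fixed images at random. Let $\Lambda$ be the size of the largest member of $\mathcal F$ among the resulting pairs.

Any $j$ given pairs form a $j$-element member with probability at most
$$M(j)\sum_{|A|=j}\prod_{x\in A}\mu(x)\le M(j)/j!.$$
Hence $\Pr(\Lambda\ge j)\le(et\phi(j)/j)^j$. Theorem 3.5 gives $\phi(j)\to0$. Taking $j=\lceil\delta t\rceil$ for arbitrary $\delta>0$ shows that $\mathbb E\Lambda=o(t)$ uniformly.

If $f\in\mathcal F$ matches $y$ to $x$, the advantage over chance of its indicator on $(c,y)$ is $\kappa(\mathbf 1[x_c=x]-\mu(x))$, for some $\kappa\in[0,1]$ independent of $c$. If $y$ is unmatched, the advantage is zero.

Fix an integer $J$. An image that occurs $j\ge J$ times contributes at most the largest absolute deviation of its source counts from their means. Summing variances bounds the expectation of this deviation by $\sqrt j\le j/\sqrt J$. All other images together contribute at most $J\Lambda$. So $\Gamma(t)\le J^{-1/2}+J\cdot o(1)$, which proves the first claim.

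For the second, the indicator of the explained pairs has accuracy $(1-\eta)w_1+\eta/m$, and $w_1\ge1-m/(2n)$. Apply Theorem 3.2. ∎

**Proof of Theorem 3.8:** We bound three sources of error. Note that $eL/t\le2e/\varepsilon$ and $(2e/15)^t\le e^{-t}\le\varepsilon$.

*Aborting.* This requires some $t$ fakes to form a member of $\mathcal F$. By (6), its probability is at most $\binom Lt\phi(t)^t\le(2e/15)^t\le\varepsilon$.

*Sources that pass.* Condition on the batches and on the examples and labels used for the first $i$ fakes. The query, paired with a uniform source, then has the same law as $z_{i+1}$. A run through all the fakes accepts at most $t$ of them. Averaging over the stopping time, the expected fraction of sources that pass, counted on runs that have not aborted, is at most $t/L\le\varepsilon$.

*The true pair failing.* By induction, the accepted fakes together with $S_1,\dots,S_{t-|I|}$ form a member of $\mathcal F$. In particular, every pair in $S_{t-|I|}$ passes.

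Fix any $I\subseteq[L]$ with $|I|<t$. Condition on all fakes, on the examples they came from, and on all batches except $S_{t-|I|}$. The test (4) is now fixed, and at least $2b$ examples remain. If more than an $\varepsilon$ fraction of them fail, the missing batch passes entirely with probability at most $e^{-\varepsilon b}\le(\varepsilon/15)^t$.

There are at most $(eL/t)^t$ choices of $I$. So, except with probability $\varepsilon$, the test actually used fails on at most an $\varepsilon$ fraction of its remaining examples. Removing the batch at most doubles this fraction. The query's true pair therefore fails with probability at most $3\varepsilon$.

When the true pair passes, only passing sources can precede it. The total error is at most $5\varepsilon$. ∎

**Proof of Theorem 4.1:** Offsets cancel when two perfect matchings of one grid are compared. So (5) makes the allowed matching the unique maximizer of $\sum x^TWy$. It beats any perfect matching that differs in $q$ pairs by at least $q$. This proves the count in (a).

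For (b), let $V(t)$ be the largest number of perfect matchings that occur as unique maximizers when the cell weights are linear forms in a parameter from $\mathbb R^d$. We split the grid recursively, in the spirit of [15]. Put $\Lambda=200d\ln(ed)$ and $r=\lceil4d\ln\Lambda\rceil$. Since $\ln\Lambda\le5.3\ln(ed)$, we have $e^2r\le\Lambda$. We show by induction that $V(t)\le\Lambda^t$. This is clear for $t\le\Lambda$.

For $t>\Lambda$, split the rows into $r$ blocks of size at most $2t/r$. There are at most $r^t$ allocations of columns to blocks. Fix one. A unique maximizer restricts to a unique maximizer in each block, and each block has at most $\Lambda^{2t/r}$ candidates. Their pairwise comparisons define at most $H=r\Lambda^{4t/r}$ hyperplanes, which cut $\mathbb R^d$ into at most $(eH/d)^d$ open cells. Unique optimality is an open condition, and each cell determines the choices in all blocks. Therefore
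$$\ln V(t)\le t\ln r+d\ln(er/d)+(4dt/r)\ln\Lambda\le t\ln r+r+t\le t\ln\Lambda .$$

For (c), use a perceptron argument, starting from $W'=0$. While some cell has $|x^T(W-W')y|\ge1/2$, add $\pm\frac12xy^T$ to $W'$, with the sign of that difference. Each step lowers $\|W-W'\|_F^2$ by at least $1/4$, so there are at most $4B^2$ steps. At the end, all cell weights under $W'$ differ from those under $W$ by less than $1/2$. The same matching is then the unique maximizer for $W'$. There are at most $(2t^2+1)^{4B^2}$ possible update sequences, which proves the count.

Finally, $\phi(t)\le\min\{1,\,eM(t)^{1/t}/t\}$. This is at most $e/t$ in (a) and $e\Lambda/t$ in (b). In (c), it is at most $e^2/t$ once $t$ exceeds an absolute multiple of $B^2\log(2B)$. The rates follow from Lemma 3.4. ∎
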